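\documentclass[11pt]{article}
\usepackage[margin=2.7cm]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage{hyperref}

\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb R}
\newcommand{\eps}{\varepsilon}
\newcommand{\eu}{\mathrm e}
\newcommand{\dd}{\,\mathrm d}
\DeclareMathOperator{\dv}{div}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\dist}{dist}

\title{A short uniqueness proof for transport equations with BV vector fields and exponentially integrable divergence}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

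\begin{abstract}
We study the linear transport equation on a bounded Lipschitz domain for bounded BV vector fields with zero trace and divergence in $L^p((0,T),L_{\exp}(\Omega))$. Haubner and Clason proved existence and uniqueness of bounded solutions for $p>1$ and based their analysis of an image registration problem on this theorem. We give a short self-contained proof that also covers $p=1$. One explicit test function in doubled variables yields the energy identity, and the inequality $s\le \eu^s$ turns this identity into uniqueness. Neither a renormalization theorem nor duality of Orlicz spaces is invoked. We also recover stability and the well-posedness of the registration problem.
\end{abstract}

\section{Introduction}

Transport equations with non-smooth vector fields arise as constraints in image registration, where an image is deformed until it matches a target. The regularization of the vector field then determines the class in which the equation has to be solved. Haubner and Clason \cite{HC} relax a $W^{1,\infty}$-regularization in a way that leaves the divergence in the Orlicz space $L_{\exp}$, so that it may be unbounded. Their reduced objective function is well defined and continuous because solutions are still unique in this class.

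The aim of this work is a simpler proof of that result, \cite[Thm.~5.9]{HC}. Given a bounded Lipschitz domain $\Omega\subset\R^d$, $d\ge1$, a time $T>0$, and $\phi_0\in L^\infty(\Omega)$, we consider
\begin{equation}\label{eq:transport}
\begin{aligned}
\partial_t\phi+b\cdot\nabla\phi&=0&&\text{in }Q\coloneqq(0,T)\times\Omega,\\
\phi(0,\cdot)&=\phi_0&&\text{in }\Omega.
\end{aligned}
\end{equation}
The theorem asserts that \eqref{eq:transport} has exactly one bounded weak solution if
\begin{equation}\label{eq:class}
b\in L^1((0,T),\mathrm{BV}_0(\Omega))^d\cap L^\infty(Q)^d,\qquad \dv b\in L^p((0,T),L_{\exp}(\Omega))
\end{equation}
with $p\in(1,\infty]$. We prove this for all $p\in[1,\infty]$ in Theorem~\ref{thm:main}.

Earlier proofs of such results have two parts. The first is the renormalization property, due to DiPerna and Lions \cite{DL} for Sobolev fields and to Ambrosio \cite{Amb} for BV fields. The usual proof, see \cite{DeL}, treats the absolutely continuous and singular parts of $Db$ by different commutator estimates. The shortest proof that we know, by Trevisan \cite[Sec.~2]{Tre}, needs only one estimate. It smooths both the solution and the field, applies Reshetnyak's continuity theorem, and removes a defect measure by an infimum over kernels. The second part deals with the unbounded divergence and takes renormalization as given. In \cite{HC}, it combines exponential renormalizations, H\"older's inequality for $L{\log}L$ and $L_{\exp}$, a limit of smoothed maxima, and two nested iterations. On $\R^d$, unbounded divergences were treated earlier in \cite{Des,Muc,CJMO,CCS}. The closest result is \cite[Thm.~6]{CJMO}, which covers BV fields, $p=1$, and even a larger Orlicz space. Like \cite{Muc}, it rests on an Osgood-type differential inequality, obtained there from Orlicz duality and an estimate of a Luxemburg norm. The argument in \cite{CCS} instead uses logarithmic renormalizations and a truncation of the divergence on short time intervals.

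We shorten both parts and prove them in full. For the first, note that $\phi(t,x)\phi(t,y)$ solves a transport equation regardless of the regularity of $b$. Testing this equation with one explicit function shows that $\phi^2$ solves \eqref{eq:transport} with initial value $\phi_0^2$. In this step we smooth neither $\phi$ nor $b$, do not split $Db$, and need no defect measure. For the second part, a pointwise inequality gives a linear differential inequality for the logarithm of the energy on all of $[0,T]$. This replaces the space $L{\log}L$, its norm estimates, and the iterations.

The ingredients have precedents, and the simplification comes from how they are combined. Doubling of variables goes back to Kruzhkov \cite{Kru}. Hauray and Le Bris \cite{HL} used it, with the position-dependent kernels of Lerner \cite{Ler}, to prove uniqueness of nearly incompressible flows of BV fields. They split $Db$ and apply the rank-one theorem. They also remark that this theorem can be replaced by an elementary lemma of Alberti, see \cite{DeL}, and our kernel is the one from that lemma. The observation that this kernel handles all of $Db$ at once, through the quantity in \eqref{eq:bound} below, is Trevisan's \cite{Tre}. Our last step is a pointwise form of the truncation in \cite{CCS}, with a level that follows the energy, and it leads to an Osgood-type inequality as in \cite{Muc}.

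\subsection*{Overview}
Section~\ref{sec:spaces} collects the facts about $L_{\exp}$ and BV that we use. Section~\ref{sec:transport} treats existence, uniqueness, and stability for \eqref{eq:transport}; the main argument is in Section~\ref{sec:uniqueness}. Section~\ref{sec:registration}, which is not needed for Theorem~\ref{thm:main}, draws the consequences for image registration. The routine compactness arguments for existence and stability are in the appendix.

\section{Orlicz spaces and BV vector fields}\label{sec:spaces}

\subsection{Exponential integrability}

Let $\Phi_{\exp}(s)\coloneqq s$ for $0\le s<1$ and $\Phi_{\exp}(s)\coloneqq\eu^{s-1}$ for $s\ge1$. As in \cite{HC}, the space $L_{\exp}(\Omega)$ consists of the measurable functions $u$ for which
\[
\|u\|_{L_{\exp}(\Omega)}\coloneqq\inf\Big\{a>0:\ \frac1{|\Omega|}\int_\Omega\Phi_{\exp}(|u|/a)\dd x\le1\Big\}
\]
is finite. Since $\eu^s\le\eu\,(1+\Phi_{\exp}(s))$ for $s\geq 0$, we have
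\begin{equation}\label{eq:exp}
\int_\Omega\exp(|u|/a)\dd x\le c\coloneqq2\eu|\Omega|\qquad\text{for all }a>\|u\|_{L_{\exp}(\Omega)}.
\end{equation}
The uniqueness proof uses nothing else about this space.

\subsection{Vector fields of bounded variation}

We write $\mathrm{BV}_0(\Omega)$ for the functions $u\in\mathrm{BV}(\Omega)$ with zero trace. By the definition of the trace \cite[Thm.~3.87]{AFP}, this means that
\begin{equation}\label{eq:trace}
\lim_{\eps\to0}\eps^{-d}\int_{\Omega\cap B_\eps(\xi)}|u|\dd x=0\qquad\text{for $\mathcal H^{d-1}$-a.e. }\xi\in\partial\Omega.
\end{equation}

\begin{assumption}\label{ass}
The field $b$ belongs to $L^1((0,T),\mathrm{BV}_0(\Omega))^d\cap L^\infty(Q)^d$, and $\dv b\in L^1(Q)$.
\end{assumption}

This assumption is weaker than \eqref{eq:class}. It implies that the spatial derivative $Db=(\partial_jb_i)_{i,j}$ is a finite matrix-valued measure on $Q$ with $\tr Db=\dv b\dd x\dd t$. We use the Frobenius product $G:N$ and the Frobenius norm for matrices. The Radon--Nikodym theorem gives
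\[
Db=M\mu,\qquad\mu\coloneqq|Db|,\qquad|M|=1\quad\mu\text{-a.e.}
\]
For $h\in\R^d$, let $Db(t,x+h)$ denote the translated measure. The fundamental theorem of calculus, applied to a test function, shows that
\begin{equation}\label{eq:ftc}
b(t,x+h)-b(t,x)=\int_0^1Db(t,x+sh)\,h\dd s
\end{equation}
as measures on $\{(t,x)\in Q:\dist(x,\partial\Omega)>|h|\}$.

The boundary condition enters only through the following standard cutoff.

\begin{lemma}\label{lem:cutoff}
Let Assumption~\ref{ass} hold. Then there are $f_\eps\in C_c^\infty(\Omega)$ with $0\le f_\eps\le1$ such that $f_\eps\to1$ pointwise and $\dv(bf_\eps)\to\dv b$ in $L^1(Q)$ as $\eps\to0$.
\end{lemma}

\begin{proof}
Choose $f_\eps$ with $|\nabla f_\eps|\le C/\eps$ and $f_\eps=1$ outside $S_\eps\coloneqq\{x\in\Omega:\dist(x,\partial\Omega)<\eps\}$. As $\partial\Omega$ is Lipschitz, $\mathcal H^{d-1}(\partial\Omega\cap B_{2\eps}(x))\ge\eps^{d-1}/C$ for $x\in S_\eps$ and small $\eps$. Fubini's theorem therefore gives
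\[
\|b\cdot\nabla f_\eps\|_{L^1(Q)}\le C^2\int_0^T\!\!\int_{\partial\Omega}\eps^{-d}\int_{\Omega\cap B_{2\eps}(\xi)}|b(t,x)|\dd x\dd\mathcal H^{d-1}(\xi)\dd t.
\]
Since $b$ is bounded, the right-hand side tends to zero by \eqref{eq:trace} and dominated convergence. Finally, $f_\eps\dv b\to\dv b$ in $L^1(Q)$.
\end{proof}

\section{The transport equation}\label{sec:transport}

We fix the notion of solution in Section~\ref{sec:existence}, prove the main theorem in Section~\ref{sec:uniqueness}, and state the resulting stability property in Section~\ref{sec:stability}.

\subsection{Existence of solutions}\label{sec:existence}

\begin{definition}[{cf.~\cite[Def.~5.1]{HC}}]
Let $b\in L^1(Q)^d$ with $\dv b\in L^1(Q)$, and let $\phi_0\in L^\infty(\Omega)$. A \emph{weak solution} of \eqref{eq:transport} is a function $\phi\in C([0,T],L^\infty(\Omega)\text{-w}^\ast)$ such that
\[
\int_0^T\!\!\int_\Omega\phi\,\big(\partial_t\varphi+\dv(b\varphi)\big)\dd x\dd t=-\int_\Omega\phi_0\,\varphi(0,\cdot)\dd x\qquad\text{for all }\varphi\in C_c^\infty([0,T)\times\Omega).
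\]
\end{definition}

Every test function is a $C^1$-limit of finite sums of products of test functions in the separate variables: approximate by polynomials and multiply by cutoffs. It thus suffices to take $\varphi=\theta(t)f(x)$. Hence the weak solutions are exactly the bounded measurable functions on $[0,T]\times\Omega$ with
\begin{equation}\label{eq:weak}
\int_\Omega\phi(\tau)f\dd x=\int_\Omega\phi_0f\dd x+\int_0^\tau\!\!\int_\Omega\phi\dv(bf)\dd x\dd t\qquad\text{for all }\tau\in[0,T],\ f\in C_c^\infty(\Omega).
\end{equation}
Note that \eqref{eq:weak} implies weak$^\ast$ continuity, because $C_c^\infty(\Omega)$ is dense in $L^1(\Omega)$.

Existence follows by smoothing the data; see Appendix~\ref{app:existence}.

\begin{proposition}[existence, cf.~\cite{DL}]\label{prop:existence}
Let $b\in L^1(Q)^d$ with $\dv b\in L^1(Q)$, and let $\phi_0\in L^\infty(\Omega)$. Then \eqref{eq:transport} has a weak solution with $\|\phi(t)\|_{L^\infty(\Omega)}\le\|\phi_0\|_{L^\infty(\Omega)}$ for all $t\in[0,T]$.
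\end{proposition}

\subsection{Uniqueness of solutions}\label{sec:uniqueness}

We first prove directly the one case of Ambrosio's theorem \cite{Amb} that we need.

\begin{lemma}[squares of solutions]\label{lem:square}
Let Assumption~\ref{ass} hold, and let $\phi$ be a weak solution with initial value $\phi_0$. Then $\phi^2$ is a weak solution with initial value $\phi_0^2$.
\end{lemma}

\begin{proof}
Fix $\tau\in[0,T]$ and $f\in C_c^\infty(\Omega)$. After scaling, $|\phi|\le1$ and $|f|\le1$. We have to show that
\[
\Delta\coloneqq\int_\Omega\big(\phi(\tau)^2-\phi_0^2\big)f\dd x-\int_0^\tau\!\!\int_\Omega\phi^2\dv(bf)\dd x\dd t
\]
vanishes.

\emph{Step 1: doubling the variables.} For all $\Theta\in C_c^\infty([0,T]\times\Omega\times\Omega)$,
\begin{multline*}
\Big[\iint\phi(t,x)\phi(t,y)\,\Theta\dd y\dd x\Big]_{t=0}^{t=\tau}\\
=\int_0^\tau\!\!\iint\phi(t,x)\phi(t,y)\Big(\partial_t\Theta+\dv_x\big(b(t,x)\Theta\big)+\dv_y\big(b(t,y)\Theta\big)\Big)\dd y\dd x\dd t.
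\end{multline*}
Indeed, for $\Theta=\theta(t)g_1(x)g_2(y)$ this follows from \eqref{eq:weak} and the product rule for absolutely continuous functions, and both sides are continuous in $\Theta$ with respect to the $C^1$-norm.

Let $K\in C_c^\infty([0,T]\times\Omega\times\R^d)$ satisfy $\int K(t,x,z)\dd z=f(x)$. For small $\eps>0$, we take $\Theta=\eps^{-d}K(t,x,(y-x)/\eps)$ and substitute $y=x+\eps z$. With $w_\eps\coloneqq\phi(t,x)\phi(t,x+\eps z)$, this gives
\begin{equation}\label{eq:doubled}
\Big[\iint w_\eps K\dd z\dd x\Big]_{0}^{\tau}-\int_0^\tau\!\!\iint w_\eps\big(\partial_tK+\dv_x(bK)\big)\dd z\dd x\dd t=\int_0^\tau\!\!\iint w_\eps r_\eps\dd z\dd x\dd t,
\end{equation}
where
\[
r_\eps\coloneqq\frac{b(t,x+\eps z)-b(t,x)}{\eps}\cdot\nabla_zK+(\dv b)(t,x+\eps z)\,K.
\]
We have $|w_\eps|\le1$, and for all $t$ and $z$ we have $w_\eps\to\phi^2$ in $L^1_{\mathrm{loc}}(\Omega)$ by continuity of translations. Since $\int K\dd z=f$, the left-hand side of \eqref{eq:doubled} tends to $\Delta$. Hence $|\Delta|\le\liminf_{\eps\to0}\|r_\eps\|_{L^1(Q\times\R^d)}$.

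\emph{Step 2: the remainder.} Let $G\coloneqq\nabla_zK\otimes z+KI$, extended by zero for $x\notin\Omega$. Then $G:N=\dv_z(K\,Nz)$ for every matrix $N$. By \eqref{eq:ftc} and $\tr Db=\dv b$, we have for each $z$, as measures in $(t,x)$,
\[
r_\eps=\int_0^1G(t,x,z):Db(t,x+s\eps z)\dd s+K\int_0^1\big((\dv b)(t,x+\eps z)-(\dv b)(t,x+s\eps z)\big)\dd s.
\]
The second term tends to zero in $L^1(Q\times\R^d)$, again by continuity of translations. The first has total variation at most $\int_0^1\int_Q|G(t,x-s\eps z,z):M(t,x)|\dd\mu\dd s$. As $G$ is continuous with compact support, integrating in $z$ and letting $\eps\to0$ yields
\begin{equation}\label{eq:bound}
|\Delta|\le\int_Q\int_{\R^d}\big|\dv_z\big(K(t,x,z)\,M(t,x)z\big)\big|\dd z\dd\mu(t,x).
\end{equation}

\emph{Step 3: choice of $K$.} Fix a probability density $\rho\in C_c^\infty(\R^d)$ and $L>0$. For a matrix $A$ with $|A|\le1$, define the probability densities
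\[
\rho_{A,s}(z)\coloneqq\eu^{s\tr A}\rho(\eu^{sA}z),\qquad k_A\coloneqq\frac1L\int_0^L\rho_{A,s}\dd s.
\]
The function $k_A(z)$ is smooth in $(A,z)$, and its support in $z$ lies in a ball that does not depend on $A$. From $\partial_s\rho_{A,s}=\dv_z(\rho_{A,s}Az)$ we obtain $\dv_z(k_AAz)=(\rho_{A,L}-\rho)/L$. Writing $N=A+(N-A)$, we conclude that
\[
\int_{\R^d}|\dv_z(k_ANz)|\dd z\le\frac2L+C_L|N-A|\qquad\text{for every matrix }N,
\]
with $C_L$ independent of $A$ and $N$. Now let $A\in C_c^\infty(Q)^{d\times d}$ with $|A|\le1$. The choice $K(t,x,z)\coloneqq f(x)\,k_{A(t,x)}(z)$ in \eqref{eq:bound} gives
\[
|\Delta|\le\frac2L\,\mu(Q)+C_L\int_Q|M-A|\dd\mu.
\]
Since $\mu$ is a finite Radon measure and $|M|=1$, such fields $A$ approximate $M$ in $L^1(\mu)$. Hence $|\Delta|\le2\mu(Q)/L$ for every $L>0$, and $\Delta=0$.
\end{proof}

\begin{theorem}[uniqueness]\label{thm:main}
Let $\Omega\subset\R^d$ be a bounded Lipschitz domain, $\phi_0\in L^\infty(\Omega)$, and $p\in[1,\infty]$. Suppose that
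\[
b\in L^1((0,T),\mathrm{BV}_0(\Omega))^d\cap L^\infty(Q)^d\qquad\text{and}\qquad\dv b\in L^p((0,T),L_{\exp}(\Omega)).
\]
Then \eqref{eq:transport} has exactly one weak solution $\phi\in C([0,T],L^\infty(\Omega)\text{-}\mathrm{w}^\ast)$.
\end{theorem}

\begin{proof}
By Proposition~\ref{prop:existence} and linearity, it suffices to show that a weak solution with $\phi_0=0$ and $|\phi|\le1$ vanishes. By Lemma~\ref{lem:square}, $\phi^2$ satisfies \eqref{eq:weak}. Inserting the functions $f_\eps$ of Lemma~\ref{lem:cutoff} and letting $\eps\to0$ gives the energy identity
\[
m(\tau)\coloneqq\int_\Omega\phi(\tau)^2\dd x=\int_0^\tau\!\!\int_\Omega\phi^2\dv b\dd x\dd t\qquad\text{for all }\tau\in[0,T].
\]
The function $a(t)\coloneqq1+\|\dv b(t)\|_{L_{\exp}(\Omega)}$ is integrable. Since $0\le\phi^2\le1$, we have $\phi^2(s-\lambda)\le\eu^{s-\lambda}$ for all $s,\lambda\in\R$. We take $s=\dv b/a$, integrate over $\Omega$, and use \eqref{eq:exp} to obtain, for a.e.\ $t$,
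\[
m'\le a\,\big(\lambda m+c\,\eu^{-\lambda}\big)\qquad\text{for all }\lambda\in\R.
\]
For $0<\delta\le|\Omega|$, choose $\lambda(t)\coloneqq\ln\frac{c}{m(t)+\delta}$. This function is absolutely continuous, and $\lambda\ge1$ because $m\le|\Omega|$. The inequality gives $m'\le2a\lambda\,(m+\delta)$, that is, $\lambda'\ge-2a\lambda$. Dividing by $\lambda$ and integrating, we find
\[
\ln\frac{c}{m(t)+\delta}\ \ge\ \exp\Big(-2\int_0^Ta(s)\dd s\Big)\ln\frac c\delta\qquad\text{for all }t\in[0,T].
\]
The right-hand side tends to infinity as $\delta\to0$. Hence $m(t)=0$.
\end{proof}

\begin{remark}
The proof uses exponential integrability only for the positive part of $\dv b$. It also yields the full renormalization property stated in \cite[Cor.~5.10]{HC}. Indeed, by Lemma~\ref{lem:square} and polarization, products of weak solutions are weak solutions. So are polynomials in $\phi$ and, by uniform approximation in \eqref{eq:weak}, all continuous functions of $\phi$.
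\end{remark}

\subsection{Stability}\label{sec:stability}

Applying uniqueness to $\phi$ and to $\phi^2$ gives strong stability in the usual way \cite{DL}; see Appendix~\ref{app:stability}.

\begin{proposition}[{stability, cf.~\cite[Prop.~5.11]{HC}}]\label{prop:stability}
Let $b$ and $b_n$, $n\in\mathbb N$, satisfy the hypotheses of Theorem~\ref{thm:main}, with $b_n\to b$ and $\dv b_n\to\dv b$ in $L^1(Q)$. Let $(\phi_{0,n})$ be bounded in $L^\infty(\Omega)$ and converge to $\phi_0$ in $L^1(\Omega)$. Then the corresponding weak solutions satisfy $\phi_n\to\phi$ in $C([0,T],L^q(\Omega))$ for every $q\in[1,\infty)$.
\end{proposition}

\section{Application to the image registration problem}\label{sec:registration}

We now show how the optimization results of \cite{HC} follow. Fatou's lemma takes the place of the dual representation of the smoothed maximum and of the predual of $W^{1,\exp}$ used there.

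Let $\alpha,\beta>0$, $\sigma\in(0,\frac12)$, and $\phi_0,\phi_{\mathrm{tar}}\in L^\infty(\Omega)$. Let $J(\cdot,\phi_{\mathrm{tar}})$ be continuous and bounded from below on $L^q(\Omega)$ for some $q\in[1,\infty)$. For $v\in V\coloneqq H^{1+\sigma}(\Omega)^d\cap H_0^1(\Omega)^d$ and $\gamma>0$, set
\[
\Psi_\gamma(v)\coloneqq\sum_u\big(E_\gamma(u)+E_\gamma(-u)\big),\qquad E_\gamma(u)\coloneqq\gamma\ln\Big(\frac1{|\Omega|}\int_\Omega\eu^{u/\gamma}\dd x\Big),
\]
where $u$ runs through the components of $v$ and $\nabla v$. Since $E_\gamma(u)$ is the logarithm of the $L^{1/\gamma}$-mean of $\eu^u$, it increases to $E_0(u)\coloneqq\operatorname{ess\,sup}u$ as $\gamma\downarrow0$. The resulting limit $\Psi_0$ is the $W_0^{1,\infty}$-norm of \cite{HC}.

By Jensen's inequality, $E_\gamma(u)$ is at least the mean of $u$. Hence $\Psi_\gamma\ge0$, and bounds on $\Psi_\gamma(v)$ and $\|v\|_V$ give a bound on each $E_\gamma(\pm u)$ and thus on $v$ in $W^{1,\exp}(\Omega)^d\subset L^\infty(\Omega)^d$. If $\Psi_\gamma(v)<\infty$, Theorem~\ref{thm:main} therefore applies to $b=v$ and provides a solution $\phi_v$. For $\gamma\ge0$, we define
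\[
F_\gamma(v)\coloneqq J(\phi_v(T),\phi_{\mathrm{tar}})+\beta\Psi_\gamma(v)+\frac\alpha2\|v\|^2_{H^{1+\sigma}(\Omega)^d}
\]
if $\Psi_\gamma(v)<\infty$, and $F_\gamma(v)\coloneqq\infty$ otherwise. Then $F_\gamma\uparrow F_0$ as $\gamma\downarrow0$.

\begin{corollary}[{well-posedness and approximation, cf.~\cite[Cor.~6.2, Thm.~2.9]{HC}}]\leavevmode
\begin{enumerate}
\item[(i)] For every $\gamma\ge0$, the function $F_\gamma$ has a minimizer in $V$.
\item[(ii)] Let $X_k\subset V\cap W^{1,\infty}(\Omega)^d$ be subspaces such that every $w\in V\cap W^{1,\infty}(\Omega)^d$ is the limit in $V$ of a sequence $w_k\in X_k$ that is bounded in $W^{1,\infty}(\Omega)^d$. Then there are positive numbers $\gamma_k\to0$ with the following property. Every sequence of minimizers $v_k$ of $F_{\gamma_k}$ over $X_k$ is bounded in $V$ and in $W^{1,\exp}(\Omega)^d$, and all its weak accumulation points in $V$ minimize $F_0$.
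\end{enumerate}
\end{corollary}

\begin{proof}
(i) A sequence $(v_n)$ in a sublevel set of $F_\gamma$ is bounded in $V$. A subsequence converges to some $v$ weakly in $V$, strongly in $H^1(\Omega)^d$, and a.e.\ together with its gradients. We have $\Psi_\gamma(v)\le\liminf_n\Psi_\gamma(v_n)<\infty$, by Fatou's lemma if $\gamma>0$ and directly if $\gamma=0$. By Proposition~\ref{prop:stability}, the terms involving $J$ converge. The sublevel sets are thus weakly sequentially compact. Since $F_\gamma(0)<\infty$, a minimizer exists.

(ii) Let $w$ minimize $F_0$, and take $w_k$ as in the hypothesis. For fixed $\gamma>0$, dominated convergence and Proposition~\ref{prop:stability} give $F_\gamma(w_k)\to F_\gamma(w)\le F_0(w)$. A diagonal choice yields $\gamma_k\to0$ with $\limsup_kF_{\gamma_k}(w_k)\le F_0(w)$. Consequently,
\[
\limsup_{k\to\infty}F_\gamma(v_k)\le\limsup_{k\to\infty}F_{\gamma_k}(v_k)\le F_0(w)\qquad\text{for every }\gamma>0.
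\]
This proves the bounds. By the proof of (i), every weak accumulation point $\bar v$ satisfies $F_\gamma(\bar v)\le F_0(w)$. Letting $\gamma\to0$ gives $F_0(\bar v)\le F_0(w)$.
\end{proof}

The hypothesis in (ii) is the approximation property in (P11) of \cite{HC}. We do not revisit its verification for finite element spaces.

\section{Conclusion}

We have proved the existence and uniqueness theorem of \cite{HC}, including the endpoint $p=1$, directly from the weak formulation. The BV regularity of the field is used to show that squares of solutions are solutions. The zero trace then gives the energy identity, and the exponential integrability of the divergence prevents the energy from leaving zero. Stability and the well-posedness of the registration problem follow by compactness.

\appendix

\section{Proof of Proposition~\ref{prop:existence}}\label{app:existence}

Both appendices use the following passage to the limit.

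\begin{lemma}\label{lem:limit}
Let $b_n$, $b$, and their divergences be integrable on $Q$, with $\dv(b_nf)\to\dv(bf)$ in $L^1(Q)$ for all $f\in C_c^\infty(\Omega)$. Let $\phi_n$ be uniformly bounded weak solutions for $b_n$ whose initial values converge to $\phi_0$ in $L^1(\Omega)$. Then there are a weak solution $\phi$ for $b$ and $\phi_0$ and a subsequence along which $\phi_n(\tau_n)\rightharpoonup^\ast\phi(\tau)$ in $L^\infty(\Omega)$ whenever $\tau_n\to\tau$.
\end{lemma}

\begin{proof}
Along a subsequence, $\phi_n\rightharpoonup^\ast\psi$ in $L^\infty(Q)$. If $\tau_n\to\tau$, then \eqref{eq:weak} gives
\[
\int_\Omega\phi_n(\tau_n)f\dd x\to\int_\Omega\phi_0f\dd x+\int_0^\tau\!\!\int_\Omega\psi\dv(bf)\dd x\dd t\qquad\text{for all }f\in C_c^\infty(\Omega).
\]
The bounded sequence $\phi_n(\tau_n)$ therefore has a weak$^\ast$ limit $\phi(\tau)$, which depends only on $\tau$ and is weakly$^\ast$ continuous in $\tau$. Dominated convergence in time shows that $\phi=\psi$ a.e.\ in $Q$, so $\phi$ satisfies \eqref{eq:weak}.
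\end{proof}

To prove the proposition, extend $b$ and $\phi_0$ by zero and let $b_n$ and $\phi_{0,n}$ be their mollifications on $\R^{1+d}$ and $\R^d$. The method of characteristics gives smooth solutions $\phi_n$ on $[0,T]\times\R^d$ with $|\phi_n|\le\|\phi_0\|_{L^\infty(\Omega)}$. For every compact $\Omega'\subset\Omega$, we have $b_n\to b$ and $\dv b_n\to\dv b$ in $L^1((0,T)\times\Omega')$. Hence Lemma~\ref{lem:limit} applies, and the bound passes to the weak$^\ast$ limit. \qed

\section{Proof of Proposition~\ref{prop:stability}}\label{app:stability}

The $\phi_n$ are uniformly bounded by Proposition~\ref{prop:existence} and Theorem~\ref{thm:main}. Let $\tau_n\to\tau$. Lemma~\ref{lem:limit} and uniqueness give $\phi_n(\tau_n)\rightharpoonup^\ast\phi(\tau)$ for the whole sequence. By Lemma~\ref{lem:square}, the same argument gives $\phi_n(\tau_n)^2\rightharpoonup^\ast\phi(\tau)^2$. Hence $\phi_n(\tau_n)\to\phi(\tau)$ in $L^2(\Omega)$ and, by boundedness, in $L^q(\Omega)$. For constant sequences of data, this shows that every solution belongs to $C([0,T],L^q(\Omega))$. Since $(\tau_n)$ was arbitrary and $[0,T]$ is compact, the convergence is uniform in time. \qed

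\end{document}
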